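\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pri}{\mathrm{primary}}
\newcommand{\snd}{\mathrm{secondary}}
\newcommand{\bheading}[1]{\smallskip\noindent\textbf{#1}}

\title{Flashback Revisited: A Short Proof of the Fixed Point Theorem for a Two-Builder Future-Block Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proof-of-stake Ethereum selects its block proposers in advance, so a builder can offer valuable transactions to a future proposer in return for a commitment. Mao, Zhang, Venkatakrishnan and Lin call this design Flashback, and analyze it in a model with two builders and independent, exponentially distributed transaction values. Their main theorem says that if reservations are free and the reservation threshold is large enough, there is a fixed point at which the Flashback builder earns more than its competitor. Their proof computes both builders' expected rewards in closed form and estimates the result term by term. We prove the theorem, in the same model, by evaluating the rewards in only two extreme cases: when the competitor has no private transactions, and when nothing is reserved. The proof takes less than a page, and it applies unchanged to every fixed reservation fee rate in $[0,1)$.
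\end{abstract}

\section{Introduction}

Blockchains such as Ethereum host financial applications in which the order of transactions is worth money~\cite{daian}. The work of choosing that order has largely passed to specialized builders, who compete to have their blocks published by proposers. A builder's strength depends on the transactions that users send to it privately, and users prefer builders that already perform well. A steady state of this market is therefore a fixed point: the division of private transactions must reproduce itself through the rewards it generates.

Mao, Zhang, Venkatakrishnan and Lin~\cite{flashback} study such a fixed point for Flashback, a builder that reserves its private transactions for the next proposer whenever their value exceeds a threshold $\rho$. In their model Flashback faces one conventional builder, and transaction values are independent exponentials. Let $\mu_2$ be the conventional builder's share of private value. Their main result~\cite[Theorem~3]{flashback} is that, with no fee on reserved transactions and $\rho$ sufficiently large, a fixed point exists with $0<\mu_2<1/2$.

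The fixed points are the zeros of a function $F(\mu_2,\rho)$, so one looks for a change of sign. The original proof takes $\mu_2=1/2$ as an endpoint. There the builders are almost tied, and the sign is decided by terms that are exponentially small in $\rho$. In this paper we start from $\mu_2=0$, where the sign is evident. A conventional builder with no private transactions still earns something, because it can win the public transactions in a round in which Flashback holds its own transactions back. For the opposite sign we let $\rho\to\infty$, which leaves only a comparison of two exponential variables.

Within the two-builder exponential model, this paper contributes the following.
\begin{itemize}
\item We give a short, self-contained proof of the fixed point theorem for large $\rho$. It allows any fixed fee rate $0\le r_1<1$ on reserved transactions; the original theorem is the case $r_1=0$ (Theorem~\ref{thm:main}).
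\item We derive the accompanying incentive condition for proposers from one pointwise inequality, whenever $(1-r_1)\rho>\mu_2$ (Lemma~\ref{lem:validator}).
\item As supplements that the main proof does not use, we give an explicit sufficient threshold and, for $r_1=0$ and large $\rho$, recover the particular fixed point found in~\cite{flashback} (Proposition~\ref{prop:extra}).
\end{itemize}

\section{Background}

\bheading{Proposer-builder separation.}
Each Ethereum slot has one proposer, also called a validator. Builders assemble candidate blocks from public transactions, which all of them see, and private transactions, which only the recipient sees. The proposer publishes one candidate and splits its value with the builder who supplied it.

\bheading{Future-block auctions.}
Because proposers are assigned ahead of time, a builder can approach the next proposer one slot early. In Flashback, a proposer who accepts such an offer is promised the offered transactions and must publish that builder's block. The reserved transactions are then unavailable for the current slot.

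\section{Model}

\subsection{System Model}

We use the model of~\cite[\S5]{flashback}. The \emph{primary} builder runs Flashback, and the \emph{secondary} builder bids only for the current round.

\bheading{Transaction model.}
In round $t$ the primary and secondary builders receive private value $X[t]$ and $X'[t]$ respectively, and both see public value $Y[t]$. All these variables are independent. They are exponential with positive means $\mu_1$, $\mu_2$ and $\mu_3$ respectively, where $\mu_1+\mu_2=1$.

\bheading{Builder and proposer model.}
Fix a threshold $\rho>0$. If $X[t]>\rho$, this value is reserved for round $t+1$, whose proposer commits to the primary builder. Other transactions last only for the current round. An uncommitted proposer takes the more valuable block. The winning builder keeps a fraction $r_1\in[0,1)$ of reserved value and a fraction $r_2\in(0,1)$ of all other value in its block. The proposer receives the rest.

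\bheading{Score function.}
The score $S_b$ of builder $b$ is its expected reward in a round. Users divide private value in proportion to the scores, so a steady state has
\begin{equation}\label{eq:fixed}
\mu_1=\frac{S_\pri}{S_\pri+S_\snd},\qquad
\mu_2=\frac{S_\snd}{S_\pri+S_\snd}.
\end{equation}

\subsection{Problem Statement}

The scores themselves depend on $\mu_2$. The task is to show that, for all sufficiently large finite $\rho$, Equation~\eqref{eq:fixed} has a solution with $0<\mu_2<1/2$. At such a solution $S_\pri>S_\snd$.

\section{Analysis}

\subsection{Validator and Builder Rewards}

Fix a round $t\ge1$, and abbreviate
\[
X_-=X[t-1],\quad X=X[t],\quad X'=X'[t],\quad Y=Y[t],\quad Z=X\one_{X\le\rho}.
\]
Thus $Z$ is the new private value that the primary builder can use in this round. A validator who declines all early offers, and one who follows the threshold policy, earn respectively
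\begin{align}
V_p^{\mathrm{default}}&=(1-r_2)(\max\{X',Z\}+Y),\label{eq:default}\\
V_p^{\mathrm{policy}}&=\one_{X_->\rho}\bigl((1-r_1)X_-+(1-r_2)(Z+Y)\bigr)+\one_{X_-\le\rho}V_p^{\mathrm{default}},\label{eq:policy}
\end{align}
when all other validators follow the policy. The secondary builder wins when $X_-\le\rho$ and $X'>Z$. Since $X'>0$ almost surely, this event agrees up to a null set with
\[
A=\{X_-\le\rho\}\cap\{X>\rho\ \text{ or }\ X'>X\}.
\]
The builders' rewards are therefore
\begin{equation}\label{eq:builders}
V_\pri=r_1X_-\one_{X_->\rho}+r_2(Z+Y)\one_{A^c},\qquad
V_\snd=r_2(X'+Y)\one_A.
\end{equation}
Up to null sets, \eqref{eq:default}--\eqref{eq:builders} are the definitions in~\cite[Equations~(7)--(10)]{flashback}.

\subsection{Equilibrium Analysis}

We begin with the validators. Taking $r_1=0$ in the next statement gives~\cite[Lemma~1]{flashback}.

\begin{lemma}\label{lem:validator}
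If $\rho$ is finite and $(1-r_1)\rho>\mu_2$, then $\E[V_p^{\mathrm{policy}}]>\E[V_p^{\mathrm{default}}]$.
\end{lemma}
\noindent(Proved in Appendix~\ref{apx:validator}.)

\smallskip
We turn to the builders. Their scores sum to at least $r_2\mu_3>0$, so~\eqref{eq:fixed} is equivalent to
\begin{equation}\label{eq:F}
F(\mu_2,\rho):=\mu_2\,\E[V_\pri]-\mu_1\,\E[V_\snd]=0,\qquad \mu_1=1-\mu_2.
\end{equation}
This is Equation~(13) of~\cite{flashback}. Our formulas for $A$ and for the builders' rewards also make sense at $\mu_2=0$, with $X'=0$, and at $\rho=\infty$. We use them to define $F$ at these auxiliary values.

\begin{lemma}\label{lem:negative}
The function $F$ is continuous on $[0,1/2]\times(0,\infty]$, and $F(0,\rho)<0$ for $0<\rho<\infty$.
\end{lemma}
\noindent(Proved in Appendix~\ref{apx:negative}.)

\smallskip
At $\rho=\infty$ the sign is reversed for $0<\mu_2<1/2$. Each builder then wins with probability equal to its share, but the larger builder wins more valuable blocks on average. The two signs together give the main theorem.

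\begin{theorem}\label{thm:main}
Fix $0\le r_1<1$, $0<r_2<1$, $\mu_3>0$ and $0<\beta<1/2$. For every sufficiently large finite $\rho$, Equation~\eqref{eq:F} has a solution with $0<\mu_2<\beta$. In particular, it has one with $0<\mu_2<1/2$.
\end{theorem}
\noindent(Proved in Appendix~\ref{apx:main}.)

\smallskip
The case $r_1=0$ gives~\cite[Theorem~3]{flashback}. Once $(1-r_1)\rho\ge1/2$, Lemma~\ref{lem:validator} also applies at the solution. The primary builder then outscores the secondary builder, and each validator strictly prefers the threshold policy to the default one. This is the equilibrium conclusion of~\cite{flashback}, where the primary builder's objective is to have the higher score. It does not say that the chosen $r_1$ and $\rho$ maximize that builder's reward.

The original proof also addresses how large $\rho$ must be, and it produces a solution close to $1/2$ rather than close to $0$. Neither point is part of the theorem, but both follow from short comparisons.

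\begin{prop}\label{prop:extra}
Let $r_1,r_2,\mu_3,\beta$ be as in Theorem~\ref{thm:main}, and let $\rho$ be finite.
\begin{enumerate}
\item[(a)] If $\rho\ge3+\ln(1+\mu_3)$, then~\eqref{eq:F} has a solution with $0<\mu_2<1/3$.
\item[(b)] If $r_1=0$ and $\rho$ is sufficiently large, then~\eqref{eq:F} also has a solution with $\beta<\mu_2<1/2$.
\end{enumerate}
\end{prop}
\noindent(Proved in Appendix~\ref{apx:extra}.)

\section{Related Work}

\subsection{Future-block auctions}

The model, the theorem for $r_1=0$ and the use of the intermediate value theorem are due to Mao et al.~\cite{flashback}, whose proof is the only earlier one we know. It derives closed forms for the builders' rewards (their Appendices C and D), simplifies them at $\mu_2=1/2$ (Appendix F), and bounds four exponential terms against the polynomial $\mu_2-3\mu_2^2+2\mu_2^3$ (Appendix G). The validator lemma takes three further appendices.

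We keep their idea that this polynomial determines the sign for large $\rho$. What changes is that we obtain it directly as $F(\mu_2,\infty)/r_2$, and take the other sign from $\mu_2=0$. The closed forms and the error estimates then become unnecessary. We do not reproduce the numerical threshold in their Appendix G. Its derivation replaces $e^{-\rho/\mu_1}$ by the smaller $e^{-2\rho}$ in a negative term, which does not give a lower bound. This slip does not affect the truth of their theorem, and Proposition~\ref{prop:extra}(a) supplies a valid threshold.

\subsection{Private transactions and builder competition}

Gupta, Pai and Resnick~\cite{gupta} show how private order flow magnifies a builder's advantage, and compute winning probabilities for two builders with exponential values. Wang et al.~\cite{wang} study a dynamic model in which order flow follows past winners and the market tends to monopoly. The positive sign of $F(\mu_2,\infty)$ reflects the same advantage of size. The comparison of two exponentials that we use is textbook material~\cite[Chapter~5]{ross}; we include its derivation.

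\section{Conclusion}

In the two-builder exponential model, the Flashback fixed point for large thresholds follows from two facts. Without reservations, the larger builder earns more than its share. With reservations, a competitor whose share tends to zero keeps a positive reward. Neither fact involves the reservation fee, so reservations need not be free.

\appendix

\section{Proof of Lemma~\ref{lem:validator}}\label{apx:validator}

\begin{proof}
Subtracting~\eqref{eq:default} from~\eqref{eq:policy} gives
\[
V_p^{\mathrm{policy}}-V_p^{\mathrm{default}}
=\one_{X_->\rho}\bigl((1-r_1)X_--(1-r_2)\max\{X'-Z,0\}\bigr)
\ge\one_{X_->\rho}\bigl((1-r_1)\rho-X'\bigr).
\]
By independence, the right side has mean $e^{-\rho/\mu_1}\bigl((1-r_1)\rho-\mu_2\bigr)>0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:negative}}\label{apx:negative}

\begin{proof}
Write $(X_-,X,X')=(\mu_1U_-,\mu_1U,\mu_2U')$, where $U_-,U,U'$ are exponentials of mean one, independent of each other and of $Y$. At any given $(\mu_2,\rho)\in[0,1/2]\times(0,\infty]$, the rewards~\eqref{eq:builders} are continuous in $(\mu_2,\rho)$ unless $X_-=\rho$, $X=\rho$ or $X=X'$. These events have probability zero because $\mu_1>0$. Both rewards lie between $0$ and $U_-+U+U'+Y$, so $F$ is continuous by dominated convergence.

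At $\mu_2=0$ we have $X'=0$ and $A=\{U_-\le\rho<U\}$. Hence, for finite $\rho$,
\[
F(0,\rho)=-\E[V_\snd]=-r_2\mu_3(1-e^{-\rho})e^{-\rho}<0.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{apx:main}

\begin{proof}
Take $\mu_2=\beta$ and $\rho=\infty$. Nothing is reserved, and the builder with the larger private value wins. Since $1/\mu_1+1/\mu_2=1/(\mu_1\mu_2)$, the density of $(X',X-X')$ at $(s,d)\in(0,\infty)^2$ is
\[
\frac{e^{-s/\mu_2}}{\mu_2}\cdot\frac{e^{-(s+d)/\mu_1}}{\mu_1}
=\mu_1\cdot\frac{e^{-s/(\mu_1\mu_2)}}{\mu_1\mu_2}\cdot\frac{e^{-d/\mu_1}}{\mu_1}.
\]
So the event $X>X'$ has probability $\mu_1$, and given this event $X$ has mean $\mu_1\mu_2+\mu_1$. The same holds with the builders exchanged. As $Y$ is independent of the winner,
\[
\E[V_\pri]=r_2\mu_1(\mu_1\mu_2+\mu_1+\mu_3),\qquad
\E[V_\snd]=r_2\mu_2(\mu_1\mu_2+\mu_2+\mu_3).
\]
Therefore
\begin{equation}\label{eq:limit}
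F(\beta,\infty)=r_2\mu_1\mu_2(\mu_1-\mu_2)>0.
\end{equation}
By Lemma~\ref{lem:negative}, $F(0,\rho)<0<F(\beta,\rho)$ for all sufficiently large finite $\rho$. The intermediate value theorem gives a zero of $F(\cdot,\rho)$ in $(0,\beta)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:extra}}\label{apx:extra}

\begin{proof}
(a) By Lemma~\ref{lem:negative} it suffices to show $F(1/3,\rho)>0$. Since $F$ is nondecreasing in $r_1$, we may take $r_1=0$. Compare the rewards pointwise with those at $\rho=\infty$. Their sum is at most $r_2(\max\{X,X'\}+Y)$, which is the sum at $\rho=\infty$. The primary builder loses at most $r_2(X+Y)\one_{X>\rho}$, because it still earns $r_2(X+Y)$ whenever $X'\le X\le\rho$. Writing $F=\E[V_\pri]-\mu_1\E[V_\pri+V_\snd]$ and using~\eqref{eq:limit} and memorylessness, we get
\[
F(1/3,\rho)\ge F(1/3,\infty)-r_2\E[(X+Y)\one_{X>\rho}]
=r_2\Bigl(\tfrac{2}{27}-e^{-3\rho/2}\bigl(\rho+\tfrac23+\mu_3\bigr)\Bigr).
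\]
For $\rho\ge3$ we have $\rho+\frac23+\mu_3\le(1+\mu_3)(1+\rho)\le(1+\mu_3)e^{\rho/2}$. The subtracted term in the bracket is thus at most $(1+\mu_3)e^{-\rho}\le e^{-3}<2/27$.

\smallskip
(b) We have shown that $F(\beta,\rho)>0$ for large $\rho$. It therefore suffices to prove $F(1/2,\rho)<0$ for $\rho>\ln(3)/2$, which is the statement of~\cite[Lemma~2]{flashback}. Set $\mu_1=\mu_2=1/2$, $q=e^{-2\rho}<1/3$ and $h=r_2(1/2+\mu_3)$.

The event $C=\{\max\{X_-,X,X'\}\le\rho\}$ contributes equally to the two scores, by the symmetry between $X$ and $X'$. Outside $C$, the primary builder wins only if $X_->\rho$. Since $r_1=0$ and $Z\le X$, this contributes at most $qh$ to its score. The secondary builder wins on the rest of $C^c$, which consists of the disjoint events $\{X_-\le\rho<X\}$ and $\{\max\{X_-,X\}\le\rho<X'\}$. Their probabilities are $(1-q)q$ and $(1-q)^2q$, and its conditional mean rewards on them are $h$ and $h+r_2\rho$. Together they contribute more than $(\frac23+\frac49)qh>qh$. Hence $\E[V_\snd]>\E[V_\pri]$, that is, $F(1/2,\rho)<0$.
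\end{proof}

\end{document}
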